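\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\TC}{\mathrm{TC}^0}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\ql}{\underline{q}}
\newcommand{\qu}{\overline{q}}

\title{Approximate Quantifiers and Counting:\\
Polynomial Constraints of Fixed Shape\\ and Uniform $\TC$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate volume quantifiers allow first-order constraints to be solved to any error
bound, but convergence does not tell us the cost of precision. We study this cost for
polynomial constraints on the unit cube whose quantifiers bind tuples of variables and
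choose their thresholds independently, from intervals of positive width. First, the
constraints of any fixed shape, however deeply nested, can be solved in uniform $\TC$. So
the time needed is polynomial in the size of the densely written polynomials and in the
\emph{number of digits} of the error bound and of the intervals. Second, there is a
converse. A set $A$ of positive integers, written in unary, is in uniform $\TC$ iff, for
some $c\geq 2$, the number $\sum_{n\in A}2^{-n^c}$ is the volume of the solution set of a
single constraint with rational thresholds, and this volume is H\"older stable under
changes of the thresholds. It is also equivalent that, for some $c\geq2$, this number arises
from rational polynomials by finitely many arithmetic operations and integrations over
$[0,1]$, with denominators that vanish nowhere.
\end{abstract}

\section{Introduction}

A volume quantifier $\exists_q u\;\phi$ asks whether the set of those $u$ that satisfy $\phi$
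has volume greater than $q$. Ratschan~\cite{Ratschan} proposed to let the solver pick $q$
from an interval, the \emph{annotation}. He proved that the resulting \emph{approximate
quantifiers} are convergent: sufficiently good approximations for the atoms yield
arbitrarily good approximations for the whole constraint. His paper ends by asking how wide
the annotations should be, since narrow ones cost time and wide ones lose information.

Subdivision and sampling pay a power of $1/\delta$ for an annotation of width $\delta$, which
is exponential in the number of digits. Much faster methods exist for a single volume of a
semialgebraic set~\cite{LMS}. They do not apply to nested quantifiers, because already one
quantifier leads out of the semialgebraic sets.

This paper has two main results. Both concern polynomial constraints on the unit cube, with
quantifiers that may bind several variables at once and that choose their thresholds
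independently. Both refer to uniform $\TC$, the class of problems solved by uniform threshold
circuits of constant depth and polynomial size. This class is contained in logarithmic
space, and it corresponds to first-order logic with counting over finite structures.

The first result (Theorem~\ref{thm:solve}) says that precision is cheap. Fix the shape of a
constraint, that is, its variables, connectives and quantifiers. Take the polynomials, the
annotations of positive width, and the error bound as input, with all numbers in binary. Then
certified inner and outer approximations of the solution set can be computed in uniform
$\TC$. In particular, the dependence on $1/\delta$ is polylogarithmic at every nesting depth.

The second result (Theorem~\ref{thm:count}) says that all of this counting power is really
present, even when no part of the constraint varies. A set $A$ of positive integers, written
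in unary, is in uniform $\TC$ iff $\sum_{n\in A}2^{-n^c}$, for some $c\geq2$, is the volume of
a solution set and is stable under perturbation of the thresholds. Thus, up to polynomial
spacing of the digits, stable volume quantifiers over the reals express exactly what counting
quantifiers express over finite initial segments of the integers. Every problem in the
counting hierarchy can be read off the digits of one such volume.

For the first result, we sort the complex roots of a polynomial by a rational function.
This gives polynomially many rational expressions in the coefficients that approximate
all roots, and we substitute them for the bound variable. For the second result, elliptic
integrals supply the squaring of indices in power series. Strict convexity then turns
division of series into the raising of their coefficients to variable powers, which is enough
to count.

We proceed as follows. Section~\ref{sec:spec} specifies the problem, and
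Section~\ref{sec:model} the model of computation. Section~\ref{sec:roots} constructs the
approximate roots, Section~\ref{sec:tables} uses them to integrate, and
Section~\ref{sec:solve} proves the first result. Section~\ref{sec:nested} relates constraints
to nested integrals, and Section~\ref{sec:count} proves the second result. Earlier work is
discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

\section{Solving Constraints to Many Digits}
\label{sec:spec}

A \emph{constraint} is built from atoms $P>0$, where $P$ is a polynomial over $\QQ$, by
$\neg$, $\wedge$, $\vee$ and quantifiers $\exists_{[\ql,\qu]}u$. Here $u$ is a tuple of
variables, and $0\leq\ql\leq\qu\leq1$ are rational. Variables range over $[0,1]$, and
\emph{volume} means Lebesgue measure. The cube of dimension zero is a point of volume $1$.

A \emph{quantifier choice} $q=(q_1,\dots,q_k)$ picks a threshold from the annotation of each
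occurrence of a quantifier. Different occurrences are independent, so our constraints are
\emph{free} in the sense of~\cite{Ratschan}. Under this choice, the $j$-th quantifier is true
iff the tuples $u$ satisfying its scope have volume greater than $q_j$. All solution sets are
Borel sets, by Fubini's theorem. We write $\exists_q$ for $\exists_{[q,q]}$.

The \emph{shape} of a constraint is what remains when the annotations are erased and each
polynomial is replaced by a list of its permitted variables. We consider the problem in
Figure~\ref{fig:spec}. It strengthens the specification in~\cite{Ratschan} by asking for one
quantifier choice that serves all assignments. For a sentence and $\varepsilon<1$, it asks for
a quantifier choice together with the exact truth value under that choice.

\begin{figure}[htbp]
\hrule\medskip
\begin{description}
\item[\textsc{Given:}] A constraint $\phi$ whose annotations have positive width, and a
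rational number $\varepsilon\in(0,1)$.
\item[\textsc{Find:}] A rational quantifier choice $q$, quantifier-free descriptions of sets
$Y$ and $N$ of assignments, and a rational number $v$, such that under the choice $q$:\\
$Y$ is contained in the solution set of $\phi$, and $N$ in its complement;\\
$Y\cup N$ has volume greater than $1-\varepsilon$;\\
$v$ is within $\varepsilon$ of the volume of the solution set.
\end{description}
\medskip\hrule
\caption{Problem Specification}
\label{fig:spec}
\end{figure}

A constraint with exact thresholds can be handled in this way if widening its annotations
does little harm.

\begin{definition}
Let $\phi$ have exact rational thresholds $q^0\in[0,1]^k$, and let $v(q)$ be the volume of its
solution set when these are replaced by $q\in[0,1]^k$. The number $v(q^0)$ is a \emph{stable
volume} if there are $C,\kappa>0$ with $|v(q)-v(q^0)|\leq C|q-q^0|^\kappa$ for all $q$ near
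$q^0$.
\end{definition}

\section{A Model for Computation by Counting}
\label{sec:model}

We say that a task can be done \emph{by counting} if it is solved by DLOGTIME-uniform
threshold circuits of constant depth and polynomial size, that is, in uniform $\TC$. Integers
are written in binary, and rational numbers as pairs of integers. Precision parameters $m,n$
and degree bounds are written in unary. Polynomials have a fixed number of variables and are
written densely. A \emph{fraction} is a pair of polynomials. We never cancel common factors,
and a fraction is \emph{defined} where its denominator is non-zero.

We use the following known facts.
\begin{itemize}
\item Uniform $\TC$ is closed under composition and under polynomially many parallel calls.
\item Comparison, sorting and division of integers, and sums and products of lists of
integers, can be computed by counting~\cite{HAB}. By Kronecker substitution, the same holds
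for sums and products of lists of polynomials or fractions over $\QQ$ or $\QQ(i)$. Hence it
holds for substituting fractions into polynomials.
\item For a set $A$ of positive integers, $\{1^n\mid n\in A\}$ is in uniform $\TC$ iff some
sentence with first-order and majority quantifiers holds in $(\{0,\dots,n-1\},\leq,+,\times)$
exactly for $n\in A$. Here $+$ and $\times$ are ternary relations~\cite{BIS,Immerman}.
\end{itemize}

Each algorithm below consists of a bounded number of rounds of such operations, so all
intermediate objects have polynomial size. We need two further operations. The first is the
method of Andrews and Wigderson~\cite{AW} for symmetric functions of roots.

\begin{lemma}
\label{lem:trace}
Let $Q(x,u)$ have degree $D\geq1$ and leading coefficient $a(x)$ in $u$, and let
$r_1,\dots,r_D$ denote its roots in $u$. Let $A/B$ be a fraction in $x$, $u$ and possibly
further variables. By counting, one can compute a fraction that is defined and equals
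$\sum_i A(r_i)/B(r_i)$ wherever $a$ and all $B(r_i)$ are non-zero.
\end{lemma}

\begin{proof}
Treat $1/a$ as a new variable, to be substituted at the end. Then the coefficients of
$Q^*(s)=\prod_i(1-r_is)$ are given polynomials. Polynomially many power sums of the roots are
obtained by truncating
\[ \sum_{k\geq1}\frac{s^k}{k}\sum_i r_i^k=\sum_{j\geq1}\frac{(1-Q^*(s))^j}{j}. \]
For a polynomial $C$, each $p_k=\sum_iC(r_i)^k$ with $k\leq D$ is a linear combination of
these. The product $\prod_iC(r_i)$ is the coefficient of $s^D$ in
\[ \sum_{j\leq D}\frac1{j!}\Bigl(\sum_{k=1}^D\frac{(-1)^{k-1}p_ks^k}{k}\Bigr)^j. \]
Apply this to $C=B+tA$. The coefficients of $t^1$ and $t^0$ in the product are the required
numerator and denominator.
\end{proof}

The second operation is a quadrature rule on a graded mesh.

\begin{lemma}
\label{lem:quad}
Given $e$ and $m$, one can compute by counting rational nodes $\tau_l\in(0,1)$ and rational
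weights $w_l$ with the following property. Suppose that $A,B\in\CC[u]$ have degree at most
$e$, that $B$ has no zero with $0<\Real u<1$, and that $R=A/B$ satisfies $|R|\leq1$ on
$(0,1)$. Then $|\int_0^1R-\sum_lw_lR(\tau_l)|\leq2^{-m}$.
\end{lemma}

\begin{proof}
Omit an interval of length $2^{-m-2}$ at each end. Cut $[2^{-m-2},1/2]$ at the powers of two,
cut each part into eight equal intervals, and treat the right half symmetrically. Each
resulting interval $J$ has distance at least $8|J|$ from the zeros of $B$.

Let $z\in\CC$ be within $2|J|$ of $J$. Comparing linear factors gives
$|B(z)|\geq2^{-e}\max_J|B|$. Bernstein's growth inequality gives
$|A(z)|\leq C^e\max_J|A|\leq C^e\max_J|B|$, with an absolute constant $C$. So
$|R(z)|\leq(2C)^e$. By Cauchy's estimate, interpolation at $M$ equidistant points of $J$ has
error at most $(2C)^e2^{-M}$ on $J$. Choose $M=O(e+m)$ to make this at most $2^{-m-1}$. The
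weights are the integrals of the Lagrange basis polynomials, which are products of lists of
linear factors.
\end{proof}

\section{Approximate Roots as Test Terms}
\label{sec:roots}

To eliminate a variable $u$, we need to locate the roots of a polynomial $Q(x,u)$ in terms of
the remaining variables $x\in[0,1]^d$. Lemma~\ref{lem:trace} only gives access to symmetric
functions of the roots. We single out one root by its \emph{rank}, the number of roots to its
left minus the number to its right. After a suitable rotation, a rational function
approximates this rank. Since a list with superfluous entries will do, we can try all
rotations and ranks in parallel.

\begin{lemma}
\label{lem:roots}
Given $m$ and a non-zero $Q\in\QQ[x,u]$ of degree $D$ in $u$, one can compute by counting a
polynomial $G(x)$ and at most $S(D)=(D^2+1)^2(2D+1)$ fractions $\rho(x)$ over $\QQ$ such that:
\begin{enumerate}
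\item $G>0$ on $[0,1]^d$, except on a set of volume at most $2^{-m}$;
\item if $x\in[0,1]^d$ and $G(x)>0$, then $Q(x,\cdot)\neq0$, and for each complex root $r$ of
$Q(x,\cdot)$ some $\rho$ is defined at $x$ and satisfies $|\rho(x)-\Real r|\leq2^{-m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clear denominators, and let $a(x)$ be the leading coefficient of $Q$. Suppose that $a$ has
degree at most $e$ in each variable. For $0<\gamma\leq1$ we have $|a|\geq\gamma^{de}$ outside
a set of volume $2de\gamma$. This follows by induction on $d$: factor $a$ in its last
variable, and remove the points within $\gamma$ of a root. So $G=a^2-2^{-2L}$ satisfies (1)
for an explicit, polynomially bounded $L$. If $D=0$ we are done. Otherwise, Cauchy's bound
gives a polynomially bounded $K\geq0$ such that all roots satisfy $|r_i|\leq2^K$ wherever
$G>0$.

Let $k$ and $W$ be fixed powers of $2D$, to be chosen below. We try all triples
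\[ \omega=1+\frac{\sqrt{-1}\,j}{D^2},\qquad \delta=2^{-m-1}W^{-l},\qquad t\in\{-D,\dots,D\}, \]
where $0\leq j,l\leq D^2$. Let $b$ run through those of the numbers
$\delta,2\delta,4\delta,\dots$ that are at most $2^{K+2}$. Following Newman~\cite{Newman}, put
\[ B(z)=\prod_b(b+z)^k,\qquad \psi(z)=\frac{B(z)-B(-z)}{B(z)+B(-z)}. \]
With $M$ a sufficiently large constant multiple of $m+K+D$, put
\[ y(u)=\sum_{h=1}^D\psi(\omega(u-r_h)),\qquad
   \chi(u)=\frac1{1+(2y(u)-2t)^M},\qquad
   \rho=\Real\frac{\sum_ir_i\chi(r_i)}{\sum_i\chi(r_i)}. \]
Two rounds of Lemma~\ref{lem:trace} give the last quotient as a fraction in $x$. We take its
real part after multiplying by the conjugate of its denominator.

Now fix $x$ with $G(x)>0$, and write $z_{ih}=\omega(r_i-r_h)$. We show that suitable $\omega$
and $\delta$ exist. The arguments of the numbers $\omega$ lie in $[0,\pi/4]$ and are at least
$1/(2D^2)$ apart. So for each pair of distinct roots, at most one $\omega$ puts $z_{ih}$ at an
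angle less than $1/(4D^2)$ from the imaginary axis. There are fewer than $D^2$ pairs. Hence
some $\omega$ gives
\[ |\Real z_{ih}|\geq\eta|z_{ih}|\quad\text{for all }i,h,\qquad\text{where }\eta=1/(8D^2). \]
The $D^2+1$ intervals $(\delta/W,\delta)$ are disjoint. So for some $\delta$, each $z_{ih}$ is
either \emph{small}, $|z_{ih}|\leq\delta/W$, or \emph{large}, $|z_{ih}|\geq\delta$.

Let $z=z_{ih}$ be large with $\Real z>0$. All quotients $(b-z)/(b+z)$ have modulus at most
$1$, and the one with $b\leq|z|<2b$ satisfies
\[ \Bigl|\frac{b-z}{b+z}\Bigr|^2=1-\frac{4b\Real z}{|b+z|^2}\leq1-\frac{4\eta}9. \]
Thus $|B(-z)/B(z)|\leq\exp(-2k\eta/9)$. If $z$ is small and $W\geq 2k$, then
$B(-z)/B(z)=1+O(k/W)$, because $\sum_b1/b\leq2/\delta$. Also, $\psi$ is odd. We can therefore
choose first $k$ and then $W>1/\eta$ so that $\psi(z_{ih})$ is defined, is within $1/(4D)$ of
the sign of $\Real z_{ih}$ if $z_{ih}$ is large, and is within $1/(4D)$ of $0$ if $z_{ih}$ is
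small.

Since $2\delta/W<\delta$, having a small difference is an equivalence relation on the roots.
Call its classes \emph{clusters}. Since $\eta\delta>\delta/W$, the clusters are linearly
ordered by $\Real(\omega r)$. The rank of a cluster is the number of roots in earlier clusters
minus the number in later ones, with multiplicities. Different clusters have different ranks,
and $y(r_i)$ is within $1/4$ of the rank of the cluster of $r_i$.

Given a root $r$, let $t$ be the rank of its cluster. Then $|2y(r_i)-2t|$ is at most $1/2$
inside this cluster and at least $3/2$ outside. So $\chi(r_i)$ is within $O((2/3)^M)$ of $1$
inside, and of $0$ outside. The quotient defining $\rho$ is therefore within
$O(D2^K(2/3)^M)\leq2^{-m-1}$ of the mean of the cluster. That mean is within $2^{-m-1}$ of
$r$. The same estimates show that none of the denominators used vanishes at $x$.
\end{proof}

As a first application, we list the sign conditions that matter for volumes.

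\begin{lemma}
\label{lem:sample}
Given $n$ and a list of polynomials over $\QQ$ in $d$ variables, one can compute by counting a
list of rational \emph{sample points} in $[0,1]^d$ with the following property. Outside a set
of volume at most $2^{-n}$, every point of the cube gives the polynomials the same signs as
some sample point.
\end{lemma}

\begin{proof}
We use induction on the fixed number $d$; the case $d=0$ is trivial. Write the polynomials as
$P_j(x,u)$. Apply Lemma~\ref{lem:roots} to the product $Q$ of the non-zero ones, and take as
\emph{test terms} $v(x)$ the constant $0$ and the fractions $\rho+2^{1-m}$.

Suppose that $G(x)>0$, and that $u\in[0,1]$ lies in none of the intervals
$[r,r+3\cdot2^{-m}]$, where $r$ is a real root of $Q(x,\cdot)$. Then some test term satisfies
$0\leq v(x)\leq u$, with no root in $[v(x),u]$. Indeed, take $0$ if there is no root in
$[0,u]$, and otherwise use the largest such root. So the $P_j$ have the same signs at $(x,u)$
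and at $(x,v(x))$.

Apply the induction hypothesis, with precision $m$, to the numerators and denominators of all
$v$, $1-v$ and $P_j(x,v(x))$. For each resulting point $x^*$, output all points $(x^*,v(x^*))$
that are defined and lie in the cube. The exceptional set has volume at most $(3D+2)2^{-m}$,
and we choose $m$ accordingly.
\end{proof}

\section{Representing and Integrating Approximate Solution Sets}
\label{sec:tables}

Exact integration produces transcendental functions. However, piecewise rational functions
turn out to be closed under integration up to an exponentially small, one-sided error.

\begin{definition}
A \emph{table} is a list of pairwise disjoint subsets of a cube, its \emph{pieces}, each with
a fraction over $\QQ$. Every piece is given by a conjunction of sign conditions on polynomials
over $\QQ$, and its fraction is defined on it with values in $[0,1]$. The table represents the
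function that is given by these fractions on the pieces and is $0$ elsewhere. A table in which
all fractions are $1$ represents a set.
\end{definition}

\begin{lemma}
\label{lem:int}
Given $n$ and a table $f(x,u)$, where $x$ and $u$ are tuples of fixed length, let
$F(x)=\int f(x,u)\,du$. One can compute by counting a table $g(x)$ such that $g\leq F$
everywhere and $\int(F-g)\,dx\leq2^{-n}$.
\end{lemma}

\begin{proof}
It suffices to treat a single variable $u$. Apply Lemma~\ref{lem:roots}, with a precision $m$,
to the product $Q$ of all non-zero polynomials that occur in the table. Apply
Lemma~\ref{lem:quad} with the same $m$ and with $e=D=\deg_uQ$.

Fix $x$ with $G(x)>0$. Sort the distinct values in $[0,1]$ among $0$, $1$ and the defined
$\rho(x)$. For consecutive values $t<t'$, put $\alpha=t+2^{-m}$ and $\beta=t'-2^{-m}$. No root
of $Q(x,\cdot)$ has its real part in $(\alpha,\beta)$, since some $\rho(x)$ would then lie
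strictly between $t$ and $t'$. So on $(\alpha,\beta)$ the function $f(x,\cdot)$ is either zero
or a single fraction to which Lemma~\ref{lem:quad} applies after rescaling. Summing over the
consecutive pairs with $\alpha<\beta$, put
\[ h(x)=\sum(\beta-\alpha)\sum_lw_l\,f\bigl(x,\alpha+(\beta-\alpha)\tau_l\bigr). \]
Each of the at most $S(D)+1$ gaps loses length at most $2\cdot2^{-m}$. Hence
\[ |h(x)-F(x)|\leq E,\qquad\text{where }E=(2S(D)+3)2^{-m}. \]

It remains to turn $h$ into a table. For every pair $t,t'$ among the fractions $0$, $1$ and
$\rho$, form the fractions $t$, $t'-t$ and $\beta-\alpha$. Also substitute each node
$\alpha+(\beta-\alpha)\tau_l$ for $u$ in each polynomial of the table $f$. Make a list of $G$
and of all resulting numerators and denominators. The signs of this list at $x$ determine
which $\rho$ are defined, their order, which pairs have $\alpha<\beta$, and which piece
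contains each node. Among equal values we use the first fraction. Thus, from a sign vector
with $G>0$, we can compute by counting one fraction that is defined and equals $h$ at all
points with this sign vector.

Apply Lemma~\ref{lem:sample} to the list, with precision $m$. For each distinct sign vector of
a sample point with $G>0$, output one piece. It is given by this sign vector and the condition
$h>E$, and its fraction is $h-E$. The resulting table satisfies $0\leq g\leq F$. Moreover,
$F-g\leq2E$ outside a set of volume $2\cdot2^{-m}$. Since $S(D)$ does not depend on $m$, a
precision $m=n+O(\log(D+2))$ suffices.
\end{proof}

\section{Approximate Solving Needs Only Counting}
\label{sec:solve}

We can now solve constraints. We treat the thresholds as additional variables and fix their
values only at the end.

\begin{theorem}
\label{thm:solve}
For the constraints of any fixed shape, the problem of Figure~\ref{fig:spec} can be solved in
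uniform $\TC$. In particular, it can be solved in logarithmic space, and in time polynomial in
the dense size of the polynomials and the binary length of the annotations and of
$\varepsilon$.
\end{theorem}

\begin{proof}
Write the $j$-th threshold as $q_j=\ql_j+\delta_js_j$, where $\delta_j=\qu_j-\ql_j>0$ and
$s_j\in[0,1]$ is a new variable. We claim that, for every subconstraint and every $n$, we can
compute by counting tables for sets $Y$ and $N$ such that the subconstraint is true on $Y$,
is false on $N$, and $Y\cup N$ has volume at least $1-2^{-n}$. These tables involve only its
free variables and the variables $s_j$ of its own quantifiers.

Atoms are represented exactly. Negation exchanges $Y$ and $N$. For a conjunction, take
$Y_1\cap Y_2$ and the disjoint union $N_1\cup(Y_1\cap N_2)$; the errors at most add.
Disjunction reduces to these cases.

Consider the $j$-th quantifier, with scope $\psi(x,u)$. Here $x$ includes the threshold
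variables of $\psi$, but not $s_j$. Let $V(x)$ be the volume of the $u$ that satisfy $\psi$.
Compute $Y$ and $N$ for $\psi$ with precision $m$, and integrate both over $u$ by
Lemma~\ref{lem:int}. This gives tables $g$ and $h$ with
\[ g\leq V\leq1-h,\qquad\int(1-h-g)\,dx\leq3\cdot2^{-m}. \]
The quantified constraint is true where $g>q_j$, and false where $h>1-q_j$. Since
$0\leq q_j\leq1$, we get tables for these two sets by adding one sign condition to each piece
of $g$ and of $h$. For fixed $x$, the remaining $s_j$ have measure at most
$(1-h(x)-g(x))/\delta_j$. As in the convergence proof of~\cite{Ratschan}, Fubini's theorem
bounds the error by $3\cdot2^{-m}/\delta_j$. So $m=n+\lceil\log_2(3/\delta_j)\rceil$ suffices.
The shape is fixed, so the number of rounds is bounded. This proves the claim.

Apply the claim to $\phi$, and integrate $Y\cup N$ over the original free variables by
Lemma~\ref{lem:int}. With sufficient precision we get a table $H(s)$ with
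$\int H\geq1-\varepsilon/8$, which bounds the volume of the fibre of $Y\cup N$ over $s$ from
below. By Markov's inequality, the set where $H>1-\varepsilon/2$ has volume at least $3/4$.
Apply Lemma~\ref{lem:sample}, with $n=1$, to the polynomials that describe this set. Some
sample point $s^*$ lies in the set, and we find it by evaluation. Substituting $s^*$ gives the
quantifier choice and the sets $Y$ and $N$. Integrating the resulting $Y$ with error at most
$\varepsilon/2$ gives $v$.
\end{proof}

\begin{corollary}
\label{cor:stable}
For every stable volume $\xi$, a rational number within $2^{-n}$ of $\xi$ can be computed from
$1^n$ by counting.
\end{corollary}

\begin{proof}
Widen each threshold to an annotation of width $2^{-C'(n+1)}$, for a large enough constant
$C'$, and take $\varepsilon=2^{-n-1}$.
\end{proof}

\section{Nested Integrals and Power Series}
\label{sec:nested}

For the converse we have to construct constraints. It is easier to construct functions.

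\begin{definition}
The \emph{nested integrals} form the smallest class of real functions on the cubes $[0,1]^d$,
$d\geq0$, that contains the polynomials over $\QQ$ and is closed under sums, products,
reciprocals of functions without zeros, and integration of one variable over $[0,1]$.
\end{definition}

These functions are continuous. For $d=0$ they are real numbers.

\begin{lemma}
\label{lem:describe}
Every number in $[0,1]$ that is a nested integral is a stable volume.
\end{lemma}

\begin{proof}
Let $\phi(x,y)$ have exact thresholds, and allow $y$ to be any real number. Say that $\phi$
\emph{describes} a continuous function $f$ on the cube if, for some $C$, the following holds
after every sufficiently small perturbation of the thresholds, of size $\Delta\geq0$: the
constraint is true for $y<f(x)-C\Delta$ and false for $y>f(x)+C\Delta$. It suffices to
describe every nested integral.

A polynomial $P$ is described by $y<P(x)$. If $\phi$ describes $f$, then $\neg\phi(x,-y)$
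describes $-f$, and a linear substitution for $y$ gives $af+b$ for rational $a>0$ and $b$. If
$f>0$, then $y\leq0\vee\neg\phi(x,1/y)$ describes $1/f$; here we clear powers of $y$ in the
atoms.

Suppose that the $u$ satisfying some $\psi(x,u)$ have volume $F(x)+O(\Delta)$, where $F$ is
continuous and $0<F<1$. Then
\[ \exists_{1/2}(u,w)\;\bigl[(2w<1\wedge\psi(x,u))\vee(2w>1\wedge2w>1+y)\bigr] \]
describes $F$. Indeed, the volume in question is $(F+1-\hat y)/2+O(\Delta)$, where $\hat y$ is
the point of $[0,1]$ nearest to $y$.

Now let $\phi_f$ and $\phi_g$ describe functions with values in $(0,1)$. The following three
choices of $\psi$ give $fg$, $(f+g)/2$ and $\int_0^1f(x,t)\,dt$:
\begin{gather*}
\phi_f(x,u_1)\wedge\phi_g(x,u_2),\\
(2u_2<1\wedge\phi_f(x,u_1))\vee(2u_2>1\wedge\phi_g(x,u_1)),\\
\phi_f((x,u_2),u_1).
\end{gather*}
General sums and integrals follow by rescaling. General products follow by rescaling and
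expanding.
\end{proof}

From now on we also allow rational boxes as domains, by rescaling, and complex values, by
taking real and imaginary parts. Nested integrals are closed under composition, by induction
on the outer function. They include $\pi=\int_0^14/(1+t^2)\,dt$. They are closed under contour
integration over circles $|w|=r$ with $r$ rational, because $(1+it)/(1-it)$ parametrizes a
quarter of the unit circle for $t\in[0,1]$.

Let $\cO$ be the class of convergent complex power series whose sum is a nested integral on
some box around the origin. An \emph{array} is a function $\NN^d\to\CC$. Let $\cA$ be the class
of coefficient arrays of series in $\cO$. We write $[\,\cdot\,]$ for the indicator of a
condition.

\begin{lemma}
\label{lem:closure}
\begin{enumerate}
\item The class $\cO$ is closed under sums, products, reciprocals of series with non-zero
constant term, substitution of series without constant term, derivatives, and compositional
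inversion in one variable. It contains $\log(1+z)$ and $e^z$, and $e^z$ is a nested integral
on every rational box.
\item The class $\cA$ is closed under sums, pointwise products, adding, permuting and
identifying indices, and summing one index from $0$ up to another index.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first four operations only require a smaller box. Derivatives are given by Cauchy's
formula. If $f(0)=0\neq f'(0)$, then the inverse of $f$ is
$\frac1{2\pi i}\oint wf'(w)/(f(w)-z)\,dw$, taken over a small circle. We have
$\log(1+z)=\int_0^1z/(1+tz)\,dt$, its inverse is $e^z-1$, and $e^z=(e^{z/k})^k$.

(2) Multiplication by $1/(1-z)$ adds an index if $z$ is a new variable, and forms partial sums
otherwise. The integral $\frac1{2\pi i}\oint f(w,z/w,\dots)\,dw/w$ over a small circle
identifies the first two indices. For a pointwise product, multiply two series in disjoint
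variables and identify corresponding indices.
\end{proof}

\section{Volume Quantifiers Can Count}
\label{sec:count}

The arrays $n$, $[n=c]$ for constant $c$, $[n\leq m]$ and $[n_1+n_2=n_3]$ have rational
generating series, so they are in $\cA$. This gives linear arithmetic on indices. Our first
step is to add squaring.

\begin{lemma}
\label{lem:theta}
The series $\vartheta(y,\nu)=\sum_{n\geq0}y^n\nu^{n^2}$ is in $\cO$. That is, $[m=n^2]$ is in
$\cA$.
\end{lemma}

\begin{proof}
For small complex $\lambda$ and $y$, put
\[ u(\varphi,\lambda)=\int_0^\varphi\frac{dt}{\sqrt{1-\lambda\sin^2t}},\qquad
J(y,\lambda)=\frac1\pi\int_0^\pi
\frac{d\varphi}{1-y\exp\bigl(2\pi i\,u(\varphi,\lambda)/u(\pi,\lambda)\bigr)}. \]
Rescale both integrals to $[0,1]$, and express the sine and the square root by $\exp$ and
$\log$. Lemma~\ref{lem:closure} then shows that $J\in\cO$.

We use the following classical facts~\cite[Chapters 21 and 22]{WW}. For $0<\lambda<1$, we have
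$u(\pi,\lambda)=2K$ and $d\varphi=\operatorname{dn}u\,du$, where $K$ is the complete elliptic
integral with squared modulus $\lambda$. Moreover,
\[ \operatorname{dn}u=\frac{\pi}{2K}+\frac{2\pi}{K}\sum_{n\geq1}
\frac{\nu^n}{1+\nu^{2n}}\cos\frac{\pi nu}{K}, \]
where the nome $\nu=\lambda/16+\cdots$ is a convergent power series in $\lambda$. Expanding $J$
in $y$ and integrating gives
\[ J(y,\lambda)=\sum_{n\geq0}\frac{2\nu^n}{1+\nu^{2n}}\,y^n. \]
This holds for small positive $\lambda$, and hence as an identity of series. In particular,
$2\nu/(1+\nu^2)=\lambda/8+\cdots$ is in $\cO$ as a series in $\lambda$. Inverting it shows that
$\lambda$, as a series in $\nu$, is in $\cO$. Therefore $\cO$ contains
\[ \frac{J-1}2=\sum_{n\geq1}\sum_{j\geq0}(-1)^jy^n\nu^{n(2j+1)}. \]
Square its coefficient array, and multiply the result pointwise by the array $(-1)^{n-1}/n$ of
$\log(1+y)$. This gives the logarithm of
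\[ E(y,\nu)=\prod_{j\geq0}(1+y\nu^{2j+1}), \]
so $E\in\cO$. Since $E(w,\nu)=(1+w\nu)E(w\nu^2,\nu)$, this function is also a nested integral
for $|w|=1$ and small $\nu$. Jacobi's triple product identity states that
\[ E(-\nu,\nu)E(w,\nu)E(1/w,\nu)=\sum_{n\in\mathbb Z}w^n\nu^{n^2}. \]
Integrating against $dw/(2\pi i(w-y))$ over $|w|=1$ gives $\vartheta(y,\nu)$.
\end{proof}

Lemma~\ref{lem:closure} only lets us sum up to an index that is already present. So we carry
one extra index, which bounds all auxiliary values.

\begin{definition}
An array $a(\bn)$ is \emph{accessible} if there are $b\in\cA$ and a polynomial $p$ over $\NN$
such that $b(\bn,L)=a(\bn)$ whenever $L\geq p(\bn)$.
\end{definition}

Every array in $\cA$ is accessible, and the accessible arrays inherit the closure properties
of Lemma~\ref{lem:closure}(2). They have further ones.

\begin{lemma}
\label{lem:access}
Let $a(\bn)$ be accessible. Then so are:
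\begin{enumerate}
\item any array obtained from $a$ by substituting polynomials over $\NN$ for its indices;
\item the array $(\bn,k)\mapsto a(\bn)^k$;
\item the array $[a(\bn)=0]$, provided that $a$ has integer values and is polynomially
bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The product $w=uv$ is characterized by $2w+u^2+v^2=(u+v)^2$. So the values of the given
polynomials are among the unknowns of a system of equations of the forms $u=c$, $u+v=w$ and
$v=u^2$. For each value of the new indices, this system has exactly one solution in $\NN$, and
that solution is polynomially bounded. Multiply $b$ by the indicators of the equations, and
sum each unknown from $0$ to $L$. The result is in $\cA$. It has the required value once $L$
exceeds a suitable polynomial.

(2) Write $\|\bn\|^2=\sum_in_i^2$. Choose $e\geq1$ so that
$M(\bn)=(2+\sum_in_i)^{2^e}\geq p(\bn)$ for all $\bn$. The array
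$[L=M(\bn)]\,[m=\|\bn\|^2]$ is in $\cA$: it is defined by additions and squarings whose
intermediate values are all at most $L$. Multiplying it by $b$, we find that $\cO$ contains
\begin{equation}
\label{eq:g}
g(\mathbf x,w,z)=\sum_{\bn}a(\bn)\,\mathbf x^{\bn}w^{\|\bn\|^2}z^{M(\bn)}.
\end{equation}
So $1/(1-tg)=\sum_kt^kg^k$ is in $\cO$. Consider its coefficient of
\[ t^k\,\mathbf x^{k\bn}\,w^{k\|\bn\|^2}z^{kM(\bn)}. \]
A product $a(\bn_1)\cdots a(\bn_k)$ can contribute only if $\sum_j\bn_j=k\bn$ and
$\sum_j\|\bn_j\|^2=k\|\bn\|^2$. These equations imply $\sum_j\|\bn_j-\bn\|^2=0$. Hence the
coefficient is exactly $a(\bn)^k$. It is accessible by (1).

(3) After squaring $a$, we may assume that $0\leq a(\bn)\leq R(\bn)$ for a polynomial $R$ over
$\NN$. Let $c(r,k)$ be the coefficient of $x^ry^k$ in
\[ (1-x)^{y-1}=\sum_{r\geq0}x^r\prod_{j=1}^r\Bigl(1-\frac yj\Bigr). \]
This series is in $\cO$, so $c\in\cA$. Now
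\[ [a(\bn)=0]=\prod_{j=1}^{R(\bn)}\Bigl(1-\frac{a(\bn)}j\Bigr)
=\sum_{k\leq R(\bn)}c(R(\bn),k)\,a(\bn)^k, \]
which is accessible by (1) and (2).
\end{proof}

We can now put both directions together.

\begin{theorem}
\label{thm:count}
For a set $A$ of positive integers, the following are equivalent:
\begin{enumerate}
\item The language $\{1^n\mid n\in A\}$ is in uniform $\TC$.
\item For some integer $c\geq2$, the number $\sum_{n\in A}2^{-n^c}$ is a nested integral.
\item For some integer $c\geq2$, the number $\sum_{n\in A}2^{-n^c}$ is a stable volume.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1), and take a sentence with majority quantifiers that defines $A$, as in
Section~\ref{sec:model}. The truth value of a subformula is an array whose indices are the
size $n$ of the structure and the values of the free variables. We show by induction that
these arrays are accessible. For the atoms, this follows from the accessibility of
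$[v_1\leq v_2]$ and from Lemma~\ref{lem:access}(3), applied to polynomials. The connectives
are polynomial operations. For a quantifier whose scope has the array $a$, the count
$s=\sum_{v\leq n}[v<n]\,a$ is accessible. The existential quantifier then gives $1-[s=0]$, and
the majority quantifier gives $\sum_{j\leq n}[2j>n]\,[s-j=0]$.

So $[n\in A]$ is accessible, say through $b(n,L)$ and $p$. Choose a power of two $e$ such that
$n^e\geq p(n)$ for all $n\geq2$. By repeated squaring, $[L=n^e]$ is in $\cA$. Hence so is
$\sum_{n\leq L}[L=n^e]\,b(n,L)$. Multiplying by $[L\geq2]$, and adding $[L=1]$ if $1\in A$, we
see that
\[ f(w)=\sum_{n\in A}w^{n^e}\in\cO. \]

This only makes $f$ a nested integral near $0$, so one more step is needed to reach base $2$.
Put $\Theta(z)=\sum_{m\geq0}2^{-m^2}z^m$. For every $k\geq1$, splitting the indices $m\geq k$
modulo $k$ gives
\[ \Theta(z)=\sum_{m<k}2^{-m^2}z^m+
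\sum_{r=k}^{2k-1}2^{-r^2}z^r\,\vartheta\bigl(2^{-2kr}z^k,\,2^{-k^2}\bigr). \]
On a bounded set of $z$, both arguments of $\vartheta$ are arbitrarily small for large $k$. So
$\Theta$ is a nested integral on every rational box. Integrating over a small circle, we get
\[ \frac1{2\pi i}\oint f(w)\,\Theta(1/w)\,\frac{dw}w=\sum_{n\in A}2^{-n^{2e}}. \]
This proves (2). Lemma~\ref{lem:describe} shows that (2) implies (3).

Assume (3), and call the number $\xi$. Then $2^{n^c}\xi$ is the sum of an integer and a
remainder in $[0,1/4]$, and the integer is odd iff $n\in A$. By Corollary~\ref{cor:stable}, we
can approximate $\xi$ to within $2^{-n^c-3}$ by counting. Multiplying by $2^{n^c}$ and
rounding recovers the integer. This proves (1).
\end{proof}

For example, the set of primes and the set of factorials satisfy (1). The latter shows that
some stable volumes are Liouville numbers. When the positions of digits are written in binary,
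the theorem reaches the counting hierarchy
$\mathrm{PP}\cup\mathrm{PP}^{\mathrm{PP}}\cup\cdots$.

\begin{corollary}
For every language $B$ in the counting hierarchy, there is a stable volume $\xi$ such that $B$
reduces in polynomial time to the set of positions, written in binary, of the digits $1$ in
the binary expansion of $\xi$.
\end{corollary}

\begin{proof}
Let $A$ consist of the numbers $n$ with binary notation $1w10^{(|w|+2)^k}$, where $w\in B$.
For large $k$, the set $A$ satisfies (1), by the standard correspondence between the counting
hierarchy and uniform threshold circuits~\cite{AllWag}. Take $\xi$ from (3), and map $w$ to
the position $n^c$.
\end{proof}

The same construction shows why Theorem~\ref{thm:solve} needs annotations of positive width.

\begin{corollary}
There is a fixed shape for which the truth of sentences with exact thresholds is undecidable.
\end{corollary}

\begin{proof}
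There is an integer polynomial $P$ for which the set of $l$ such that $P(l,\bn)=0$ has a
solution in $\NN$ is undecidable~\cite{Mat}. Form the series~(\ref{eq:g}) for the accessible
array $[P(l,\bn)=0]$. For a small rational $r>0$, substitute $r\zeta$ for the variable that
belongs to $l$, and $r$ for all others. Integrate against $\zeta^{-l-1}d\zeta/(2\pi i)$ over
$|\zeta|=1$. The result $I_l$ is positive if the equation is solvable, and zero otherwise.

The only parts of this nested integral that depend on $l$ are the real and imaginary parts of
$\zeta^{-l}$ on the four arcs. These are rational functions bounded by $1$, and each is
described by one atom. So the proof of Lemma~\ref{lem:describe} gives constraints $\phi_l(y)$
of one shape, computable from $l$, that describe $I_l$. The sentence $\exists_0y\;\phi_l(y)$
is true iff $I_l>0$.
\end{proof}

\section{Related Work}
\label{sec:related}

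Quantifiers for measure were studied by Keisler~\cite{Keisler}. The interval annotations, the
problem of certified approximate solving, and the Fubini estimate for one quantifier are due
to Ratschan~\cite{Ratschan}. His convergence theorem covers general measurable solution sets
and gives no complexity bound. Koiran~\cite{Koiran} and Karpinski and Macintyre~\cite{KM}
approximate volumes by first-order formulas, using samples whose size is polynomial in the
inverse error.

Lairez, Mezzarobba and Safey El Din~\cite{LMS} compute the volume of a fixed compact
semialgebraic set in time essentially linear in the number of digits. For that task their
sequential bound is better than ours. Theorem~\ref{thm:solve} adds arbitrary nesting, free
variables, polynomials given as input, and constant depth. For one parametric volume there is
an exact structure theory~\cite{CLR}, but no o-minimal setting is known for the integrals that
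arise next~\cite{CCRS}. Our proof needs none.

Volumes of bounded semialgebraic sets over $\QQ$ are periods~\cite{KZ}. Upper bounds on the
complexity of periods were given by Yoshinaga~\cite{Yoshinaga} and by Tent and
Ziegler~\cite{TZ}. Digits of algebraic numbers and of $\pi$ are known to be computable in the
counting hierarchy~\cite{Jerabek,ABDP}. Equality of periods is conjectured to be decidable,
and this is proved for one-dimensional periods~\cite{SOW}. We know of no earlier converse like
Theorem~\ref{thm:count} for a class of volumes or integrals.

Neff~\cite{Neff} approximates the roots of polynomials of arbitrary degree in NC, and
Je\v{r}\'abek~\cite{Jerabek} those of constant degree in uniform $\TC$. Lemma~\ref{lem:roots}
combines the symmetric function method of~\cite{AW} with Newman's approximation of the sign
function~\cite{Newman}, which was used for threshold computation in~\cite{BRS}. We make no
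claim of priority for its special case of a single numerical polynomial. Substituting test
terms for a bound variable follows Weispfenning~\cite{Weispfenning}.

Operating on coefficient arrays by contour integrals is classical. For rational generating
series it leads to multiple binomial sums~\cite{BLS}. Scarpellini~\cite{Scarpellini} used
Fourier series and integration to encode undecidable problems, and detecting quadratic
equations by theta series is familiar from the circle method. The use of strict convexity in
Lemma~\ref{lem:access} resembles that of Behrend~\cite{Behrend}.

\section{Conclusion}
\label{sec:concl}

For free polynomial constraints of a fixed shape on the unit cube, annotations of width
$\delta$ cost only a power of $\log(1/\delta)$, and the whole computation can be done by
counting. Conversely, every unary language that can be decided by counting appears, with
polynomial spacing, in the digits of one stable volume.

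The exponent of our polynomial bound grows quickly with the shape, and the algorithm is not
practical as it stands. We have not treated quantifiers that share a threshold. We also do not
know whether the spacing in Theorem~\ref{thm:count} can be removed, so that every number in
$[0,1]$ that can be approximated by counting would be a stable volume.

\end{document}
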